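# When Does Stacking Misspecified Kriging Predictors Give Optimal Spatial Prediction?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oracle inequalities compare Super Learner with the best convex combination of its library. We determine when it also matches Kriging with the true covariance. We consider a stationary Gaussian field with an isotropic power-law spectral tail, such as a Matérn field. It is observed at independent sites whose density on a bounded Lipschitz domain is bounded above and below. The library holds Kriging predictors or thin-plate splines of finitely many smoothness orders, all of them wrong, each with a fine grid of smoothing parameters. No single learner is asymptotically efficient. We prove that the best convex combination, and Super Learner assessed through its training-fold fits, are efficient if and only if three conditions hold: there is measurement error, the sampling density is constant, and some learner is smoother than the field. With measurement error, unequal sampling can make the loss an arbitrarily large multiple of the optimum. Weights that vary over the domain then restore efficiency, provided some learner is too smooth.

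**Keywords:** asymptotic efficiency, Kriging, sampling design, stacking, Super Learner, thin-plate spline

## 1 Introduction

Maps of pollutants, soil properties and many other quantities are built from scattered measurements. When the surface is a Gaussian field with known covariance, Kriging gives the best map. In practice the covariance is unknown. Stein [1] and Kirchner and Bolin [2] describe when Kriging with one wrong covariance remains asymptotically optimal. Roughly, its high-frequency behavior must be right, which is a reason to estimate the smoothness from the data [3].

An alternative is to combine several predictors. Stacking [4, 5] and Super Learner [6] choose the combination by cross-validation. Davies and van der Laan [7] brought this approach to spatial prediction, with convex weights and a library that included Kriging predictors and thin-plate splines with several smoothing parameters. Their oracle inequality is relative to the library. Zhang et al. [8] stack Matérn predictors and give conditions for consistency. Chen et al. [9] show that stacking nested regressions can improve on selecting one. These results do not say whether a combination of wrong spatial models can be as good as the right one.

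In this paper, we answer that question for libraries of Kriging predictors and splines. Convex stacking can remove the entire asymptotic cost of a wrong smoothness. It does so exactly when the data are noisy, the sites are sampled with equal probability, and the library contains a model that is too smooth. The negative results hold for every choice of weights, including weights chosen with knowledge of the true surface.

Several ingredients are classical. Describing a smoother by a local frequency filter is the equivalent kernel idea of Silverman [10]. The optimal weights come from the resolvent formula of Kato [11] and follow a distribution of Lamperti [12]. Kelly et al. [13] observed, for portfolio estimation, that nonnegative combinations of ridge estimators generate matrix-monotone shrinkage rules. Bolin and Kirchner [14] use rational approximation to build fractional Matérn models from integer-order operators. To our knowledge, the characterization below is new, as are the obstructions caused by unequal sampling and by exact observation.

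## 2 Problem formulation

Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain. The sites $X_1,\dots,X_n$ are i.i.d. with a measurable density $p$ that is bounded above and away from zero on $D$. We observe
$$Y_i=f(X_i)+\tau\epsilon_i ,$$
where $\tau\ge0$ and the $\epsilon_i$ are i.i.d. standard normal. The field $f$ is centered, stationary and Gaussian, with spectral density $S_0$. Sites, errors and field are independent. All frequency integrals are with respect to $d\omega/(2\pi)^d$.

We call a spectral density $S$ *regular with index* $\beta>d$ if
$$c(1+|\omega|)^{-\beta}\le S(\omega)\le C(1+|\omega|)^{-\beta},\qquad S(\omega)/s(\omega)\to1\ \text{ as }|\omega|\to\infty ,$$
where the *tail* $s$ is continuous, positive and homogeneous of degree $-\beta$. The tail is *isotropic* if it is a multiple of $|\omega|^{-\beta}$. A Matérn density with smoothness $\nu$ has an isotropic tail and index $2\nu+d$. We assume that $S_0$ is regular with index $\alpha$ and tail $s_0$.

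The loss of a map $g$ is $L(g)=\int_D(g-f)^2p$. Let $g^*=\mathbb E[f\mid\text{data}]$ be the true Kriging predictor. Given the data, $f-g^*$ is a centered Gaussian element. By Anderson's inequality [15], shifting it cannot increase the probability of a centered ball. Hence every predictor $g$ satisfies
$$\mathbb P\{L(g)\le c\}\le\mathbb P\{L(g^*)\le c\}\quad\text{for all }c. \tag{1}$$
We call $g$ *efficient* if $L(g)/L(g^*)\to1$ in probability.

## 3 The Super Learner algorithm

Fix $J$ *shapes* $S_1,\dots,S_J$, with indices $\beta_j$ and tails $s_j$. Each is either a regular spectral density or a spline shape $S_j=s_j=|\omega|^{-2m}$, where $m$ is an integer and $\beta_j=2m>d$. A larger index means a smoother model.

For a signed measure $\mu$, put $\|\mu\|_S^2=\int|\hat\mu|^2S$. The base learner $(j,\lambda)$ predicts $f(x)$ by $\sum_ia_iY_i$, where $a\in\mathbb R^n$ minimizes
$$\Big\|\delta_x-\sum_ia_i\delta_{X_i}\Big\|_{S_j}^2+\lambda|a|^2. \tag{2}$$
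For a spline shape, $a$ is required to reproduce polynomials of degree less than $m$. This learner is Kriging with nugget $\lambda$, or the thin-plate spline of order $m$. Equivalently [16], the fitted map minimizes
$$\sum_i\{Y_i-g(X_i)\}^2+\lambda\,\mathcal J_j(g), \tag{3}$$
where $\mathcal J_j(g)=\int|\hat g|^2/S_j$, or $\int|\nabla^mg|^2dx$ for a spline. When $\lambda=0$ it is the interpolant minimizing $\mathcal J_j$.

Write $g_1,\dots,g_K$ for the base learners and $g_w=\sum_kw_kg_k$. Split the sample into $V$ folds whose sizes differ by at most one, and let $g_w^{(v)}$ be the fit without fold $v$. Super Learner chooses convex weights $\hat w$ to minimize the average over folds of the mean squared validation error. As in [7], we assess it through its training-fold fits, using
$$\bar L(w)=\frac1V\sum_vL\big(g_w^{(v)}\big).$$
By convexity, the averaged map $V^{-1}\sum_vg^{(v)}_{\hat w}$ has loss at most $\bar L(\hat w)$.

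We assume the following throughout.

**A1.** $K=n^{o(1)}$. For each $j$, the library contains every $\lambda=e^{k/\log n}$, $k\in\mathbb Z$, in the interval $[n^{1-\beta_j/d},n]$.

**A2.** If $\tau>0$, every learner has $\lambda\ge n^{1-\beta_j/d}$. If $\tau=0$, any $\lambda\ge0$ is allowed.

**A3.** $V\to\infty$ and $V=n^{o(1)}$.

Assumption A2 says that on noisy data the bandwidth $(\lambda/n)^{1/\beta_j}$ is at least the typical spacing $n^{-1/d}$.

We also consider *local weights*, in the spirit of Yao et al. [17]. Partition $D$ into $n^{o(1)}$ cells whose largest diameter tends to zero, and give each cell its own convex weight vector. The *local Super Learner* minimizes the same criterion over these weights.

### 3.1 Key theoretical results

Define
$$\rho_n^{\rm oracle}=\frac{\min_{w\text{ convex}}L(g_w)}{L(g^*)},\qquad \rho_n^{\rm SL}=\frac{\bar L(\hat w)}{L(g^*)} .$$
We say that a ratio *stays above one* if, for some constant $\rho>1$, it exceeds $\rho$ with probability tending to one.

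**Theorem 1.** *Suppose that all tails are isotropic and that $\beta_j\ne\alpha$ for every $j$. The following are equivalent.*

1. *$\rho_n^{\rm oracle}\to1$ in probability.*
2. *$\rho_n^{\rm SL}\to1$ in probability.*
3. *$\tau>0$, the density $p$ is almost everywhere constant, and $\max_j\beta_j>\alpha$.*

*If condition 3 fails, both ratios stay above one. Whether or not it holds, $\min_kL(g_k)/L(g^*)$ stays above one.*

The next theorem examines unequal sampling more closely.

**Theorem 2.** *Let $\tau>0$.*

*(a) Suppose that $p$ is not almost everywhere constant. For arbitrary tails, isotropic or not, both ratios stay above one unless some $s_j$ is proportional to $s_0$.*

*In the remaining parts, suppose that all tails are isotropic and that $\beta_j\neq\alpha$ for every $j$.*

*(b) For every $\rho<\infty$, there is a density taking two values for which both ratios exceed $\rho$ with probability tending to one.*

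*(c) Suppose that $p$ takes more than $J$ values on every subset of $D$ of full measure. Then, for each $W<\infty$, the minimum of $L(g_w)/L(g^*)$ over signed weights with $|w|_1\le W$ stays above one.*

*(d) If $\max_j\beta_j>\alpha$, then for every $p$ the local Super Learner satisfies $\bar L(\hat w)/L(g^*)\to1$ in probability.*

## 4 Stacking and the sampling design

We reduce the theorems to three propositions, which are proved in the appendices.

When $\tau>0$, rescale the data so that $\tau=1$, and put
$$\ell=n^{-1/\alpha},\qquad N=n\ell^d=\ell^{\,d-\alpha}.$$
Label the learner $(j,\lambda)$ by $(j,t)$, where $t=\lambda/(n\ell^{\beta_j})$. Labels lie in the compact space $\Theta=\{1,\dots,J\}\times[0,\infty]$, and a weight vector $w$ defines a measure $\Pi_w$ on $\Theta$. For $x\in D$ and $\omega\ne0$, define the filters
$$h_{j,t}=\frac{p(x)s_j(\omega)}{p(x)s_j(\omega)+t},\qquad h_\Pi=\int h_{j,t}\,d\Pi(j,t),\qquad h^*=\frac{p(x)s_0(\omega)}{p(x)s_0(\omega)+1}.$$
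Their limiting risks are
$$R_x(h)=\int\Big\{|1-h|^2s_0+\frac{|h|^2}{p(x)}\Big\},\qquad \mathcal R(\Pi)=\int_DR_x(h_\Pi)\,p(x)\,dx ,$$
and $\mathcal R^*=\int_DR_x(h^*)p(x)\,dx\in(0,\infty)$. Completing the square gives
$$R_x(h)=R_x(h^*)+\int|h-h^*|^2\{s_0+1/p(x)\}. \tag{4}$$
By Fatou's lemma, $\mathcal R$ is weak\* lower semicontinuous. It therefore attains its minimum on every weak\* compact set of signed measures.

**Proposition 1.** *Let $\tau=1$. (a) $NL(g^*)\to\mathcal R^*$ in probability. (b) Let $\mathcal M$ be a weak\* compact set of signed measures on $\Theta$, and let $r<\min_{\mathcal M}\mathcal R$. With probability tending to one, $NL(g_w)\ge r$ for all $w$ with $\Pi_w\in\mathcal M$. The same holds for $N\bar L(w)$ when $\mathcal M$ is the set of probability measures.*

**Proposition 2.** *Let $\tau=1$ and $\varepsilon>0$.*

*(a) Let $(\Pi_x)_{x\in D}$ be a measurable family of probability measures carried by shapes with $\beta_j\ge\alpha$, and suppose $r=\int_DR_x(h_{\Pi_x})p(x)\,dx<\infty$. There are deterministic local weights $w_n$, and events $E_n$ of probability tending to one, such that*
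$$\limsup\mathbb E[NL(g_{w_n})1_{E_n}]\le r+\varepsilon,\qquad \limsup\mathbb E[N\bar L(w_n)1_{E_n}]\le r+\varepsilon .$$
*If $\Pi_x$ does not depend on $x$, the weights can be taken to be global.*

*(b) For global and for local weights, with probability tending to one,*
$$\bar L(\hat w)\le(1+\varepsilon)\min_w\bar L(w)+\varepsilon/N .$$

**Proposition 3.** *Let $\tau=0$, let all tails be isotropic, and let $\beta_j\ne\alpha$ for every $j$. For each $W<\infty$, the minima of $L(g_w)/L(g^*)$ and $\bar L(w)/L(g^*)$ over $|w|_1\le W$ stay above one.*

We will use the following consequence of Markov's inequality.

**Squeeze principle.** Let $U_n\ge0$. Suppose that for every $\varepsilon>0$ we have $\mathbb P(U_n\ge r-\varepsilon)\to1$, and $\limsup\mathbb E[U_n1_{E_n}]\le r+\varepsilon$ for some events with $\mathbb P(E_n)\to1$. Then $U_n\to r$ in probability.

For example, if $\tau>0$ and every $\beta_j\ge\alpha$, Propositions 1 and 2 give the exact limit
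$$\rho_n^{\rm oracle},\ \rho_n^{\rm SL}\ \longrightarrow\ \min_{\Pi\text{ a probability}}\mathcal R(\Pi)/\mathcal R^* .$$

For any library, (4) and Proposition 1 show that the best loss ratio over a compact class of weights stays above one unless
$$h_\Pi=h^*\quad\text{almost everywhere} \tag{5}$$
for some $\Pi$ in the class. It remains to decide when (5) has a solution.

### 4.1 Positive results

For $0<\theta<1$ and $u>0$, Kato's formula [11] can be written
$$\frac{u^\theta}{1+u^\theta}=\int_0^\infty\frac{u}{u+t}\,q_\theta(t)\,dt,\qquad q_\theta(t)=\frac{\sin\pi\theta}{\pi}\,\frac{t^{\theta-1}}{1+2t^\theta\cos\pi\theta+t^{2\theta}}, \tag{6}$$
where $q_\theta$ is a probability density.

Suppose the tails are isotropic and $\beta_j>\alpha$. Put $\theta=\alpha/\beta_j$. Then $p(x)s_0=\{p(x)s_j/t_x\}^\theta$ for a number $t_x$ that depends only on $p(x)$. Let $\Pi_x$ be the law of $(j,t_xT)$, where $T$ has density $q_\theta$. By (6), $h_{\Pi_x}=h^*$ at $x$.

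If $p$ is constant, so is $\Pi_x$. Propositions 1 and 2 and the squeeze principle then show that condition 3 of Theorem 1 implies conditions 1 and 2.

For general $p$, Proposition 2 gives the upper bound for the local Super Learner. Inequality (1), applied to the averaged map, gives the lower bound. This proves Theorem 2(d).

### 4.2 Negative results

*Unequal sampling.* Suppose that $p$ is not almost everywhere constant and that a probability measure $\Pi$ solves (5). Then (5) holds, for almost all $\omega$, at two values $P_1<P_2$ of $p$. Put $r=P_2/P_1$ and
$$\Phi(y)=\frac{ry}{1+(r-1)y},\qquad0\le y\le1 .$$
Passing from $P_1$ to $P_2$ replaces every $h_{j,t}$ by $\Phi(h_{j,t})$, and replaces $h^*$ by $\Phi(h^*)$. Thus, at density $P_1$,
$$\int\Phi(h_{j,t})\,d\Pi=\Phi(h^*)=\Phi\Big(\int h_{j,t}\,d\Pi\Big).$$
Since $\Phi$ is strictly concave, $h_{j,t}=h^*$ for $\Pi$-almost every label. By Fubini's theorem, some label satisfies this at almost every frequency, so $s_j=ts_0$. This proves Theorem 2(a).

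*Learners that are too rough.* As a function of $\log|\omega|$, the filter $h_{j,t}$ has slope $-\beta_jh_{j,t}(1-h_{j,t})$. Every convex mixture therefore has absolute slope at most $\max_j\beta_j/4$. The absolute slope of $h^*$ reaches $\alpha/4$. Hence no probability measure solves (5) when $\max_j\beta_j<\alpha$.

*Single learners.* The point masses on $\Theta$ form a compact set, and none solves (5) when all $\beta_j\ne\alpha$.

Proposition 3 covers $\tau=0$. This completes the proof of Theorem 1. ■

*Proof of Theorem 2(b).* Let $p=P_i$ on $D_i$, where $D_1,D_2$ partition $D$ and $P_2/P_1=r$. Choose the volumes so that $|D_1|P_1^{d/\alpha}=|D_2|P_2^{d/\alpha}=:A$. By scaling, $\mathcal R^*$ is a constant multiple of $A$.

On $D_i$, write the radius at which $h_{j,t}=1/2$ as $\kappa_iP_i^{1/\alpha}$. Then $\kappa_2/\kappa_1=r^{1/\beta_j-1/\alpha}$. Put $\gamma=\frac12\min_j|1/\beta_j-1/\alpha|$. Every label has $\kappa_i\ge r^\gamma$ or $\kappa_i\le r^{-\gamma}$ for some $i$. This includes $t=0$ and $t=\infty$, where $\kappa_i=\infty$ and $\kappa_i=0$. One of these four cases has $\Pi$-mass at least $1/4$.

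If that case is $\kappa_i\ge r^\gamma$, then $h_\Pi\ge1/8$ on $D_i$ for $|\omega|\le r^\gamma P_i^{1/\alpha}$. The variance term gives $\mathcal R(\Pi)\ge cAr^{\gamma d}$.

If it is $\kappa_i\le r^{-\gamma}$, then $1-h_\Pi\ge1/8$ on $D_i$ for $|\omega|\ge r^{-\gamma}P_i^{1/\alpha}$. The bias term gives $\mathcal R(\Pi)\ge cAr^{\gamma(\alpha-d)}$.

The constant $c$ does not depend on $r$ or $\Pi$. Take $r$ large and apply Proposition 1. ■

*Proof of Theorem 2(c).* Suppose that a signed measure solves (5). Merge shapes with equal indices, reducing $J$ if necessary, and put $\beta_0=\alpha$. With $u=\log|\omega|$ and $v=\log p(x)$, equation (5) takes the form
$$\sum_{j=1}^JH_j(u-v/\beta_j)=H_0(u-v/\beta_0).$$
Each $H_j'$ is integrable, and $\int H_0'=-1$. The identity holds for all $u$ at $J+1$ distinct values $v_0,\dots,v_J$.

Differentiate in $u$ and take Fourier transforms. This shows that the matrix $(e^{zv_i/\beta_j})_{i,j=0}^J$ is singular for all imaginary $z$ near zero. Its determinant is entire, so it also vanishes at $z=1$. This is impossible, because a nontrivial combination of $J+1$ distinct real exponentials has at most $J$ real zeros. ■

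## 5 Example: an exponential field in the plane

The first simulated surface in [7] is a planar Matérn field with $\nu=1/2$, so $\alpha=3$. The ordinary thin-plate spline has $\beta=4$. With noise and simple random sampling, Theorem 1 shows that a stack of these splines is efficient, although it involves no covariance estimate. The optimal weights are given by $q_{2/3}$.

The gain over tuning one spline is small here. After scaling, the limiting risk of one spline is $\pi\kappa^2/8+3\sqrt2\pi/(16\kappa)$, where $\kappa$ is its cutoff frequency. That of Kriging is $2\pi/(3\sqrt3)$. The smallest ratio is about $1.013$. This is consistent with the nearly identical performance of Super Learner and the tuned spline reported in [7].

Unequal sampling matters much more. Give the library splines of orders 2 and 3, and let the density take two values. By Theorem 2(b), every convex stack can be worse than Kriging by an arbitrarily large factor.

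In this case the convexity constraint is responsible. Shift $u$ and $v$ so that $v\in\{0,\Delta\}$ and $h^*=H(u-v/3)$, where $H(u)=1/(1+e^{3u})$. At both values of $v$,
$$H(u-v/3)=H(u-v/4)+H(u-v/4-\Delta/12)-H(u-v/6-\Delta/12).$$
By (6), each of the three filters on the right is a convex mixture of spline filters. Lemma A2(c), the approximation in Appendix C and the squeeze principle show that the best signed stack with $|w|_1\le3$ has loss asymptotic to $L(g^*)$. Thus the condition on the number of values in Theorem 2(c) cannot be dropped.

## 6 Conclusion/discussion

For the libraries considered here, the sampling design and the measurement error decide whether Super Learner is optimal in absolute terms. Every Kriging filter responds to a change in sampling density through the same strictly concave map, so a nontrivial convex mixture can be correct at only one density. With exact data, each predictor has a singularity at the sites determined by its smoothness, and bounded combinations cannot produce a new one.

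For noisy data, the results favor including a model that is too smooth, and letting the weights vary over the domain when sampling is unequal.

Our positive results for cross-validated weights concern the training-fold fits and their average. We have not proved them for the map refitted on the full sample. The negative results do cover that map. Dependent designs, and lower bounds for libraries containing nonlinear learners, remain open.

## APPENDIX A. Local limits of the base learners

Shape $0$ denotes the truth, with $\beta_0=\alpha$. Fix an integer $M$ at least as large as all the indices. Constants do not depend on $n$, $x$ or $\lambda$. Training samples have size $n(1+o(1))$, so all statements also apply to them. Put $b_n=(\log^2n/n)^{1/d}$.

**Lemma A1.** *There are $b_*>0$ and design events $G_n$, with $\mathbb P(G_n^c)$ smaller than every power of $n$, on which the following hold for all $b\in[b_n,b_*]$ and $x\in D$.*

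*(a) For all $a\in\mathbb R^n$, $\ \int|\sum_ia_ie^{-i\omega\cdot X_i}|^2(1+b^2|\omega|^2)^{-\alpha/2}\le Cn|a|^2$.*

*(b) The minimum of (2) is at most $C\{b^{\beta_j-d}+\lambda/(nb^d)\}$.*

*(c) If $\tau=1$, each base learner has conditional mean squared error at most $(\log n)^C$ at $x$. As a linear map from $\mathbb R^n$ to $L^2(D)$, it has squared norm at most $(\log n)^C/n$.*

**Proof.** Consider the dyadic cubes meeting $D$ with side between $(\log^{3/2}n/n)^{1/d}$ and $1$. Let $G_n$ be the event that each contains at most $Cn$ times its volume in sites, and at least $cn$ times its volume if it lies in $D$. Chernoff's bound gives the stated probability.

(a) The integral equals $b^{-d}\sum_{i,k}a_ia_k\Omega\{(X_i-X_k)/b\}$, where the Matérn function $\Omega$ is bounded and decays exponentially. On $G_n$, the row sums of this matrix are at most $Cn$.

(b) We use local polynomial reproduction [18]. Since $D$ is Lipschitz, $D\cap B(x,b)$ contains a dyadic cube whose side is comparable to $b$ and depends only on $b$. Split it into a fixed number of dyadic subcubes, which we call the *norming cubes of $(x,b)$*.

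If that number is large enough, Markov's polynomial inequality has the following consequence. For any choice of one point in each norming cube, every polynomial $Q$ of degree less than $M$ satisfies $|Q(x)|\le C\max|Q|$, the maximum being over the chosen points. By duality, some weights on those points, with $\ell^1$ norm at most $C$, reproduce all such polynomials at $x$. The Fourier transform of the resulting error measure is at most $C\min\{1,(b|\omega|)^M\}$ in modulus. Since $S_j\le C|\omega|^{-\beta_j}$,
$$\Big\|\delta_x-\sum_ia_i\delta_{X_i}\Big\|^2_{S_j}\le Cb^{\beta_j-d}. \tag{7}$$
On $G_n$ there are at least $cnb^d$ disjoint choices of sites. Averaging their weights preserves (7) and gives $|a|^2\le C/(nb^d)$.

(c) If $\lambda>nb_*^{\beta_j}$, part (b) gives $|a|^2\le C/n$. Then $|a|_1\le C$, and the error is bounded.

Otherwise take $b=\max\{b_n,(\lambda/n)^{1/\beta_j}\}$. By A2, $1\le nb^{\beta_j}/\lambda\le(\log n)^C$. Part (b) shows that the minimizer satisfies (7) and $|a|^2\le(\log n)^C/(nb^d)$. Splitting frequencies at $|\omega|=1/b$ gives
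$$S_0\le Cb^{d-\beta_j}S_j+Cb^\alpha(1+b^2|\omega|^2)^{-\alpha/2}.$$
Together with (a), this proves the first claim.

For the second, we use the sampling inequality of Arcangéli et al. [19, Theorem 4.1]. If $\beta>d$ and every point of $D$ is within a sufficiently small distance $b$ of a site, then
$$\|g\|^2_{L^2(D)}\le C\Big\{b^d\sum_ig(X_i)^2+b^\beta|g|^2_{H^{\beta/2}(D)}\Big\}. \tag{8}$$
On $G_n$ we may take $b=b_n$. The squared seminorm is at most $C\mathcal J_j(g)$. By (3), the fit to a vector $y$ satisfies $\sum_ig(X_i)^2+\lambda\mathcal J_j(g)\le|y|^2$. Now apply A2. ■

**Rescaling.** Let $\tau=1$ and fix $x\in D$. Put
$$z_i=(X_i-x)/\ell,\qquad\mu_a=\sum_ia_i\delta_{z_i},\qquad S_{j,n}(\omega)=\ell^{-\beta_j}S_j(\omega/\ell).$$
Then $S_{j,n}\to s_j$ uniformly on compact sets avoiding zero, and
$$c(\ell+|\omega|)^{-\beta_j}\le S_{j,n}(\omega)\le C|\omega|^{-\beta_j},\qquad S_{0,n}(\omega)\le C(\ell+|\omega|)^{-\alpha}.$$
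The coefficient vector $a^{j,t}$ of learner $(j,t)$ minimizes
$$F_{n,t}(a)=\|\delta_0-\mu_a\|^2_{S_{j,n}}+tN|a|^2 .$$
The conditional mean squared error of any $a$, multiplied by $N$, is
$$Q_n(a)=\|\delta_0-\mu_a\|^2_{S_{0,n}}+N|a|^2 .$$

If $\beta_j\ge\alpha$, then $S_{0,n}\le CS_{j,n}+C(1+|\omega|^2)^{-\alpha/2}$. Apply Lemma A1(a) and (b) with $b=\ell$. On $G_n$, for $t$ in a compact subset of $(0,\infty)$, we obtain
$$Q_n(a^{j,t})\le C,\qquad\|\mu_a\|_{S_{0,n}}^2+N|a|^2\le C\{\|\mu_a\|^2_{S_{j,n}}+tN|a|^2\}. \tag{9}$$

At a Lebesgue point $x$ of $p$, Bernstein's inequality and the Borel–Cantelli lemma give, almost surely,
$$N^{-1}\sum_i\varphi(z_i)\to p(x)\int\varphi(z)\,dz\quad\text{for all }\varphi\in C_c(\mathbb R^d). \tag{10}$$
By Fubini's theorem, almost every design sequence satisfies (10) at almost every $x$, and lies in $G_n$ eventually. Fix such a sequence and such an $x$. Write $P=p(x)$ and $\mathcal H=L^2((1+|\omega|^2)^{-M/2})$.

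**Lemma A2.**

*(a) If $\hat\mu_{a_n}\to h$ weakly in $\mathcal H$, then $\liminf N|a_n|^2\ge\int|h|^2/P$. Also, for each $j$ and $\eta\ge0$,*
$$\liminf\int_{|\omega|>\eta}|1-\hat\mu_{a_n}|^2S_{j,n}\ge\int_{|\omega|>\eta}|1-h|^2s_j .$$

*(b) For each $j$, $\ \sup_{t>0}\|\hat\mu_{a^{j,t}}-h_{j,t}\|_{\mathcal H}\to0$.*

*(c) Take finitely many labels with $\beta_{j_k}\ge\alpha$ and $t_{k,n}\to t_k\in(0,\infty)$, and real weights $w_k$ summing to one. Then*
$$Q_n\Big(\sum_kw_ka^{j_k,t_{k,n}}\Big)\to R_x\Big(\sum_kw_kh_{j_k,t_k}\Big).$$

**Proof.** (a) For real $\varphi\in C_c^\infty$,
$$N|a_n|^2\ge2\int\varphi\,d\mu_{a_n}-N^{-1}\sum_i\varphi(z_i)^2 .$$
Pass to the limit using (10), and take the supremum over $\varphi$. The second claim follows from weak lower semicontinuity on compact annuli, where $S_{j,n}\to s_j$ uniformly.

(b) First let $t_n\to t\in(0,\infty)$. Write $a_n=a^{j,t_n}$, $F_n=F_{n,t_n}$, and
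$$F_t(h)=\int\{|1-h|^2s_j+t|h|^2/P\}.$$
This functional is minimized by $h_{j,t}$.

Given $\varepsilon>0$, there is a real $k\in C_c^\infty$, with integral one and vanishing moments of degrees $1,\dots,M-1$, such that
$$\int|\hat k-h_{j,t}|^2(1+|\omega|^{-\beta_j})\le\varepsilon. \tag{11}$$
Indeed, any kernel with these moments makes the left side finite. We may add to it any $(-\Delta)^M\varphi$ with $\varphi\in C_c^\infty$. The transforms of these functions are dense in the weighted space, because $C_c^\infty$ is dense in the Schwartz space and so their closure contains $C_c^\infty(\mathbb R^d\setminus\{0\})$.

Fix a nonzero $\chi\ge0$ in $C_c^\infty$, and set
$$\tilde a_{n,i}=\frac{k(z_i)}{NP}+\frac{\chi(z_i)q_n(z_i)}N .$$
Here $q_n$ is the polynomial of degree less than $M$ for which $\tilde a_n$ reproduces all such polynomials at zero. By (10), the matrix of this linear system has a positive definite limit, and its right side tends to zero. Hence $q_n\to0$.

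It follows that $\hat\mu_{\tilde a_n}\to\hat k$ pointwise, that $|1-\hat\mu_{\tilde a_n}|\le C_k\min(1,|\omega|^M)$, and that $N|\tilde a_n|^2\to\int|\hat k|^2/P$. Dominated convergence gives $F_n(\tilde a_n)\to F_t(\hat k)$.

In particular $F_n(a_n)$ is bounded, so $\hat\mu_{a_n}$ is bounded in $\mathcal H$. Applying (a) along weakly convergent subsequences gives $\liminf F_n(a_n)\ge F_t(h_{j,t})$. Since $a_n$ minimizes a quadratic function over an affine set containing $\tilde a_n$,
$$\limsup\big\{\|\mu_{a_n-\tilde a_n}\|^2_{S_{j,n}}+t_nN|a_n-\tilde a_n|^2\big\}\le F_t(\hat k)-F_t(h_{j,t})\le C_t\varepsilon. \tag{12}$$
Letting $\varepsilon\to0$ proves that $\hat\mu_{a_n}\to h_{j,t}$ in $\mathcal H$, and that
$$\min F_n\to\int\frac{ts_j}{Ps_j+t}. \tag{13}$$

Now $\min F_{n,t}$ increases with $t$, and the limit in (13) tends to zero as $t\to0$. So $t_n\to0$ forces $\|\delta_0-\mu_{a_n}\|_{S_{j,n}}\to0$, and hence $\hat\mu_{a_n}\to1$ in $\mathcal H$.

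Similarly, $t^{-1}\min F_{n,t}$ decreases with $t$, and $\int s_j/(Ps_j+t)\to0$ as $t\to\infty$. So $t_n\to\infty$ forces $N|a_n|^2\to0$, and hence $\hat\mu_{a_n}\to0$ in $\mathcal H$ by Lemma A1(a).

The map $t\mapsto h_{j,t}$ is continuous from $[0,\infty]$ to $\mathcal H$. Compactness now gives (b).

(c) Replace each coefficient vector by its approximation $\tilde a_n$. By (9) and (12), this changes $Q_n^{1/2}$ by $O(\sqrt\varepsilon)$ in the limit. By (10) and dominated convergence, the new $Q_n$ tends to $R_x$ of the corresponding combination of the $\hat k$. By (11), its square root is within $O(\sqrt\varepsilon)$ of the square root of the claimed limit. ■

## APPENDIX B. Lower bounds for arbitrary weights

**Lemma B1.** *Let $Z$ be a standard Gaussian sequence, and let $1\le K\le n$. Let $B_0,\dots,B_K$ be operators into a Hilbert space, with operator norms at most $\sigma$ and Hilbert–Schmidt norms at most $n\sigma$. Put $B_w=\sum_{k\ge1}w_kB_k-B_0$. Let $\mathcal V$ be a subspace of dimension at most $K+1$, independent of $Z$. With probability $1-O(1/n)$, for all $|w|_1\le W$,*
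$$\operatorname{dist}(B_wZ,\mathcal V)\ge\|B_w\|_{HS}-C_W\sigma\sqrt{K\log n}.$$

**Proof.** Condition on $\mathcal V$, and let $T$ project onto its orthogonal complement. Put $\sigma'=(W+1)\sigma$. Then
$$\|TB_w\|_{HS}^2\ge\|B_w\|_{HS}^2-(K+1)\sigma'^2 .$$
The variable $\|TB_wZ\|$ is a $\sigma'$-Lipschitz function of $Z$. By the Gaussian Poincaré and concentration inequalities, it is at least $\|TB_w\|_{HS}-(1+u)\sigma'$ with probability at least $1-e^{-u^2/2}$.

Apply this with $u^2=CK\log n$ on an $n^{-2}$-net of the $\ell^1$ ball. The net has at most $(Cn^2)^K$ points. With probability $1-O(1/n)$, all $\|B_kZ\|$ are at most $n^2\sigma$, so passing from the net to the ball costs at most $2\sigma$. ■

**Proof of Proposition 1.** We begin with (b). Let $\mathcal R_\eta$ be $\mathcal R$ with its bias term restricted to $|\omega|>\eta$. These functionals are lower semicontinuous and increase to $\mathcal R$ as $\eta\downarrow0$. By compactness, we can fix $\eta>0$ with $\min_{\mathcal M}\mathcal R_\eta>r$.

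Write $f=f'+f''$, where the two fields are independent and $f'$ has spectral density $S_01\{|\omega|>\eta/\ell\}$. Condition on the design. In $L^2(p)$,
$$g_w-f=B_wZ+e_w .$$
Here $Z$ generates $f'$ and the measurement errors. The term $e_w$ lies in the span of $f''$ and the $K$ fits to $f''$.

The density of $f'$ is at most $C_\eta n^{-1}(1+\ell^2|\omega|^2)^{-\alpha/2}$. Its covariance operator on $L^2(p)$ therefore has norm $O(1/n)$. By Lemma A1(a), its covariance matrix at the sites has bounded norm. Lemma A1(c) now shows that Lemma B1 applies with $\sigma^2=(\log n)^C/n$. Note that $N\sigma^2K\log n\to0$.

With $a$ denoting the coefficients of $g_w$ at $x$,
$$N\|B_w\|_{HS}^2=\int_D\Big\{\int_{|\omega|>\eta}|1-\hat\mu_a|^2S_{0,n}+N|a|^2\Big\}p(x)\,dx .$$
Take any sequence $w_n$ with $\Pi_{w_n}\in\mathcal M$, and a subsequence along which $\Pi_{w_n}\to\Pi$. Total variations are bounded on $\mathcal M$. So Lemma A2(b) gives $\hat\mu_a\to h_\Pi$ in $\mathcal H$ at almost every $x$. By Lemma A2(a) and Fatou's lemma,
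$$\liminf N\|B_{w_n}\|^2_{HS}\ge\mathcal R_\eta(\Pi)\ge\min_{\mathcal M}\mathcal R_\eta>r .$$
Lemma B1 proves the claim for $L(g_w)$.

Apply this conclusion to each training sample, with a slightly larger $r$. The expected fraction of folds on which it fails tends to zero. This gives the claim for $\bar L$.

For (a), note that $g^*$ is the learner with shape $0$ and $t=1$. The preceding argument gives the lower bound $\mathcal R^*$. Lemma A2(c), (9) and bounded convergence give $\mathbb E[NL(g^*)1_{G_n}]\to\mathcal R^*$. Apply the squeeze principle. ■

## APPENDIX C. Approximation and cross-validation

**Proof of Proposition 2.** (a) Under $\Pi_x$, clip $t$ to $[1/T,T]$ and round it to a finite geometric grid whose ratio tends to one as $T\to\infty$. Write $h=h_{\Pi_x}$, and let $h'$ be the new filter. Then $h'\to h$ pointwise. With sums over the shapes having $\beta_j\ge\alpha$,
$$h'\le C\Big(h+\sum_jh_{j,1}\Big),\qquad1-h'\le C\Big\{1-h+\sum_j(1-h_{j,1})\Big\}.$$
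Each such $h_{j,1}$ has finite risk. Dominated convergence therefore gives
$$\int_D\int|h'-h|^2(s_0+1/p)\,p\,dx\to0 .$$
So finitely many labels $(j_k,t_k)$, with convex weight functions $w_k(x)$, have limiting risk at most $r+\varepsilon$.

Since $d<\alpha$, assumption A1 supplies learners with $t_{k,n}\to t_k$. By A3, their labels have the same limits on the training samples. Let $E_n$ be the event that $G_n$ holds for the full sample and its analogue holds for every training sample. Lemma A2(c), (9) and bounded convergence give both bounds for the weights $w_k(x)$.

Finally, replace $w_k(x)$ by its average over each cell. These averages converge to $w_k$ in $L^2(D)$. By (9), the limit is unchanged.

(b) This is the usual Bernstein argument for cross-validation [7], with a truncation. Fix a fold, and put $U(x)=\max_k|g_k^{(v)}(x)-f(x)|$. By Lemma A1(c) and Gaussian tails, there is $B=(\log n)^{C'}$ such that, with probability $1-O(n^{-2})$,
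$$\int_D(1+U^2)1\{U>B\}\,p\le n^{-3}$$
and every validation site has $U\le B$.

Condition on $f$ and the training sample. For convex weights, global or local, put $u_w=(g_w^{(v)}-f)1\{U\le B\}$. Then $|u_w|\le B$. The validation variables
$$\zeta_i=u_w(X_i)^2-2\epsilon_iu_w(X_i)$$
are i.i.d. with mean $L'=\int u_w^2p$, and $\mathbb E|\zeta_i|^k\le k!\,(CB^2)^{k-1}L'$ for $k\ge2$. By Bernstein's inequality, for $0<\delta<1$, their average differs from $L'$ by at most
$$\delta L'+CB^2Vy/(\delta n)$$
with probability at least $1-2e^{-y}$.

The weights have dimension $n^{o(1)}$. So $y=n^{o(1)}$ permits a union bound over an $n^{-2}$-net and over all folds. Passing from the net to all weights costs $o(1/n)$, since $\max_i|\epsilon_i|\le\log n$ with probability tending to one.

Up to a term that does not depend on $w$, the cross-validation criterion is the average of the $\zeta_i$ within folds and then across folds. Therefore
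$$(1-\delta)\bar L(\hat w)\le(1+\delta)\min_w\bar L(w)+n^{-1+o(1)} .$$
The last term is $o(1/N)$, because $N=n^{1-d/\alpha}$. ■

## APPENDIX D. Exact observations

**Proof of Proposition 3.** We may assume $W\ge1$. In this appendix, put $\ell=n^{-1/d}$, $z_i=X_i/\ell$ and $r_n=\ell^{\alpha-d}$. Define $S_{j,n}$ as before, using this $\ell$. Write $\langle\cdot,\cdot\rangle_j$ and $\|\cdot\|_j$ for the semi-inner product and seminorm of the penalty with symbol $1/S_{j,n}$. Then $\|u\|_j\le C\|u\|_{H^M}$.

*Step 1: isolated sites.* Call a site *good* if no other site lies within distance $\ell$, and the norming cubes of $(X_i,R_0\ell)$ are all occupied by other sites. The first event has probability bounded below. The second fails with probability at most $Ce^{-cR_0^d}$. So, for a large fixed $R_0$, the expected number of good sites is at least $cn$.

Good sites are $\ell$-separated, so moving one site changes their number by a bounded amount. By the bounded differences inequality, there are at least $c'n$ good sites with probability tending to one.

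Let $\chi\in C_c^\infty(B(0,1/2))$ equal one near zero. For a good site put $\chi_i=\chi(\cdot-z_i)$. For a learner of shape $j$ with any $\lambda\ge0$, let $C_i$ be its fit to the $i$th unit vector, in rescaled coordinates. By (3), a fit has no larger penalty than any interpolant of its data. For coefficients $y$ indexed by good sites, this gives
$$\Big\|\sum_iy_iC_i\Big\|_j\le\Big\|\sum_iy_i\chi_i\Big\|_j\le C|y|. \tag{14}$$

The first-order condition for (3) shows that $\langle C_i,u\rangle_j$ is a linear combination of the values $u(z_k)$. Hence, for smooth $u$ supported in $B(z_i,1)$,
$$\langle C_i,u\rangle_j=c_iu(z_i),\qquad|c_i|=|\langle C_i,\chi_i\rangle_j|\le C. \tag{15}$$
For the true Kriging interpolant, $c_i$ is a diagonal entry of the rescaled precision matrix. It is the reciprocal of a leave-one-out variance, so (7) gives $c_i\ge c>0$.

*Step 2: a test function that detects the true smoothness.* Distinct powers of $|\omega|$ are linearly independent. So there is a real radial $\hat\psi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ with
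$$\int\hat\psi s_0=1,\qquad\int\hat\psi s_j=0\quad(j\ge1).$$
Let $\psi_R$ and $u_j$ have Fourier transforms $\hat\psi(\omega/R)$ and $\hat\psi(\omega/R)s_j(\omega)$. Then $u_0(0)=R^{d-\alpha}$ and $u_j(0)=0$ for $j\ge1$. Each $u_j$ is a rescaled Schwartz function, so $\|(1-\chi)u_j\|_{H^M}=O(R^{-A})$ for every $A$.

Let $u_{j,n}$ be defined like $u_j$, with $S_{j,n}$ in place of $s_j$. Then $\int G\psi_R=\langle G,u_{j,n}\rangle_j$, and $\|u_{j,n}-u_j\|_j\to0$ for fixed $R$. Split $u_j=\chi u_j+(1-\chi)u_j$ and apply (14) and (15). Uniformly over good sites and $\lambda$,
$$\int C_i(z)\psi_R(z-z_i)\,dz=c_iu_j(0)+O(R^{-A})+o(1).$$
Fix $R$ large. For some $\kappa>0$ and all large $n$, this integral is at least $4\kappa$ for true Kriging, and at most $\kappa/(2W)$ in modulus for every base learner.

For Schwartz functions $\varphi$, the bound $S_{j,n}\le C|\omega|^{-\beta_j}$ gives
$$\Big|\int G\,(-\Delta)^M\varphi\Big|\le C\|G\|_j\|\varphi\|_{H^{2M}}. \tag{16}$$
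We may therefore replace $\psi_R$ by $\phi=(-\Delta)^M\varphi$, for a suitable $\varphi\in C_c^\infty$, with the bounds $2\kappa$ and $\kappa/W$.

Let $I$ index the good sites for which $\phi_i=\phi(\cdot-z_i)$ is supported in $D/\ell$. This discards $o(n)$ good sites. The supports of the $\phi_i$ have bounded overlap. Using (16) and duality for the second bound,
$$\sum_{i\in I}\Big(\int G\phi_i\Big)^2\le C\min\big\{\|G\|^2_{L^2(D/\ell)},\ \|G\|_j^2\big\}. \tag{17}$$

*Step 3: every stack is far from $g^*$.* The field $r_n^{-1/2}f(\ell\,\cdot)$ has spectral density $S_{0,n}$. By (14) with $j=0$, its covariance dominates a multiple of $\sum_{i\in I}\chi_i\otimes\chi_i$. Given the design, we can thus write it as $c\sum_{i\in I}Z_i\chi_i+f''$, where $Z$ is standard Gaussian and independent of $f''$.

The integrals of $r_n^{-1/2}(g_w-g^*)(\ell\,\cdot)$ against the $\phi_i$ form a vector $cB_wZ+e_w$. Here $e_w$ lies in a space of dimension at most $K+1$ determined by $f''$. By (14) and (17), the matrices $B_k$ have bounded operator norms. By Step 2, every diagonal entry of $B_w$ is at most $-\kappa$, so $\|B_w\|_{HS}^2\ge cn$.

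Lemma B1, (17) and $n\ell^d=1$ now give, with probability tending to one,
$$\min_{|w|_1\le W}\|g_w-g^*\|^2_{L^2(p)}\ge cr_n. \tag{18}$$

*Step 4: comparison of losses.* Let $\Gamma$ be the conditional covariance operator of $f$ on $L^2(p)$. Its norm is the supremum of $\|g\|^2_{L^2(p)}$ over functions with $\mathcal J_0(g)\le1$ that vanish at the sites. By (8), $\|\Gamma\|\le Cb_n^\alpha$ on $G_n$.

Let $T$ project onto a data-dependent space of dimension at most $K+1$ that contains $g-g^*$. Expanding the square gives
$$L(g)\ge L(g^*)+\tfrac12\|g-g^*\|^2_{L^2(p)}-2\|T(f-g^*)\|^2_{L^2(p)}. \tag{19}$$
On $G_n$, the last term has conditional expectation at most $2(K+1)\|\Gamma\|=o(r_n)$. With (18), this yields
$$\min_{|w|_1\le W}L(g_w)\ge L(g^*)+cr_n-\xi_n,\qquad\xi_n\ge0,\quad\mathbb E[\xi_n1_{G_n}]=o(r_n).$$
Apply this bound to each training sample, with its own Kriging predictor. Compare that predictor with $g^*$ by (19) on the full sample, and average over folds. We obtain
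$$\min_{|w|_1\le W}\bar L(w)\ge L(g^*)+cr_n-o_P(r_n).$$

It remains to show that $L(g^*)\le Cr_n$ with probability tending to one. Let $A_k$ be the total volume of the empty dyadic cubes in $D$ that have the side of the norming cubes at scale $2^k\ell$. The set of points with an empty norming cube at this scale has volume at most $CA_k$. Apply (7) at the first scale at which a point has none. On $G_n$ this gives
$$\operatorname{tr}\Gamma\le Cr_n\Big\{1+\sum_{k\ge0:\ 2^k\ell\le b_n}2^{k(\alpha-d)}A_k\Big\}.$$
We have $\mathbb EA_k\le Ce^{-c2^{kd}}$. Emptiness of disjoint cubes is negatively correlated, so $\operatorname{Var}A_k\le Cb_n^d\,\mathbb EA_k$. The sum therefore has bounded mean and vanishing variance, and $\operatorname{tr}\Gamma\le C'r_n$ with probability tending to one.

Given the design, $L(g^*)$ has mean $\operatorname{tr}\Gamma$ and variance at most $2\|\Gamma\|\operatorname{tr}\Gamma$, which is $o(r_n^2)$ on that event. Chebyshev's inequality completes the proof. ■
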